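# Moment-matched Monte Carlo via reverse sampling: minimax variance and convex domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating the mean label of a pool of $n$ points from $m$ labels, with the help of a $d$-dimensional space of control variates. We show that the points and their weights can be drawn so that the weights are nonnegative, the controls are integrated exactly, and the estimate is unbiased. Its variance is at most $\frac{n-m}{(m-d+1)(n-d)}$ times the least squares residual of the labels. This holds for every $m\ge d$, with no assumption on leverage scores. No estimator has a smaller worst-case factor, even if it is adaptive, biased and nonlinear.

We then pass from variance to all convex criteria at once. A rule with the same three properties and $(1+\delta)k+O(d/\delta^2)$ nodes is dominated in convex order by an independent sample of expected size $k$ plus a $\delta$-fraction of symmetric noise. Its uniform error over any function class is therefore bounded by the Rademacher complexity of the part of the class that the controls do not explain.

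## 1 Introduction

Let $\mu$ be a probability vector on a pool $\{1..n\}$, and let $V$ be a $d$-dimensional space of functions on the pool that contains the constants. For a vector $w$ and a function $f$, write $wf=\sum_i w_if(i)$. We want to estimate $\mu f$ for a label function $f$ whose values are costly. The functions in $V$, called control variates, are free. They may be features, predictions of pretrained models, or leading eigenfunctions of a kernel. The part of $f$ that they miss is measured by
$$R_\mu(f)=\min_{v\in V}\ \mu\big((f-v)^2\big).$$

A *rule with $m$ nodes* is a random vector $\nu$ with at most $m$ nonzero entries, drawn without looking at $f$. Its estimate is $\nu f$. We call the rule *moment-matched* if
$$\nu\ge0,\qquad \nu v=\mu v\ \text{ for all }v\in V,\qquad \mathbb E[\nu]=\mu .$$
The first condition keeps a weighted convex loss convex. The second removes all error that the controls can explain. The third lets us average independent estimates without accumulating bias.

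How accurate can such a rule be? Independent sampling does not match the controls. Regression adjustment matches them, but introduces bias and negative weights. Volume sampling removes the bias, but its weights can still be negative. Carathéodory's theorem gives all three properties with $d$ nodes, but only guarantees variance $R_\mu(f)$, which is the accuracy of one observation of the residual.

We determine the optimal guarantee. For all $d\le m<n$ there is a moment-matched rule with $m$ nodes such that
$$\mathbb E\big[(\nu f-\mu f)^2\big]\le\frac{n-m}{(m-d+1)(n-d)}\,R_\mu(f)\qquad\text{for every }f.\tag{1}$$
The factor is minimax among all algorithms that read $m$ labels, so nonnegativity and unbiasedness cost nothing in the worst case. For large pools it tends to $1/(m-d+1)$: each nonconstant control costs exactly one label.

Learning also requires tail bounds and uniform bounds over classes of losses. Our second result transfers such bounds from independent sampling through one comparison. There is a moment-matched rule with $(1+\delta)k+O(d/\delta^2)$ nodes such that, for every convex $\Phi$,
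$$\mathbb E\,\Phi(\nu)\le\mathbb E\,\Phi\Big(\frac1k\sum_{j=1}^{N}e_{X_j}+\frac2k\sum_{j=1}^{N'}\epsilon_j\,e_{X'_j}\Big).\tag{2}$$
Here $e_i$ is the $i$th unit vector, $N\sim\mathrm{Poisson}(k)$ and $N'\sim\mathrm{Poisson}(\delta k)$. The points $X_j,X_j'$ have law $\mu$, the $\epsilon_j$ are uniform signs, and all these variables are independent. The rule does not depend on $\Phi$.

## 2 Related Work

Regression on control variates is classical, and the same principle underlies prediction-powered inference [1]. Portier and Segers [17] obtain asymptotic variance $R_\mu(f)/m$ under a condition on the leverage scores. Ermakov and Zolotukhin [10] gave an unbiased determinantal rule with $m=d$ signed weights and variance at most $R_\mu(f)$; see also [11].

Dereziński and Warmuth [7] showed that volume-sampled least squares is unbiased for every $m\ge d$. We use their scheme of deleting one point at a time while keeping the estimator a martingale. For uniform $\mu$ and features in general position, their covariance formula gives the factor in (1) *on average over white-noise residuals*, with signed weights. Inequality (1) attains it for each $f$, with nonnegative weights. For arbitrary labels, leveraged volume sampling [8] gives guarantees once $m$ is of order $d\log d$, again with signed regression weights. The case $d=1$ of our lower bound is the minimax property of simple random sampling [5].

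Exact rules with nonnegative weights are central to kernel quadrature. Hayakawa, Oberhauser and Lyons [13] bound their squared worst-case error by $4\sum_{j\ge m}\sigma_j$, where $\sigma_j$ are the kernel eigenvalues. Positive rules on random nodes are studied further in [12, 16]. We have not checked the full texts of these two papers, and we claim no priority for quadrature rates that hold only up to constants.

The closest constructions are the cube method [9] and Bansal's sub-isotropic rounding [3], which builds on [4]. Both round inclusion probabilities by a martingale that preserves linear constraints. Stopped when $O(d)$ coordinates remain fractional, Bansal's method yields Bernstein bounds for single functions, and hence a constant-factor version of (1) when $d\ll m\ll n$. We use its covariance condition in Section 4.

Hoeffding [14] proved a convex comparison for sampling without replacement, where there are no controls to match. Partial coloring [19] handles a general convex body in one halving step, and iterating it gives a sum of discrepancy bounds over all scales [18]. To our knowledge, both the minimax factor in (1) and a comparison such as (2) under arbitrary linear constraints were open.

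## 3 Minimax estimators

Let $d\le m<n$. We construct a chain of probability vectors $\nu_n=\mu,\nu_{n-1},\dots,\nu_d$ in which $\nu_s$ has at most $s$ nodes. The following lemma states how much variance each step may add.

**Lemma 1.** *Suppose the chain is a martingale, every $\nu_s$ agrees with $\mu$ on $V$, and for all $s>d$,*
$$\mathbb E\big[(\nu_{s-1}f-\nu_sf)^2\,\big|\,\nu_n,\dots,\nu_s\big]\le\frac{R_{\nu_s}(f)}{(s-d)^2}.$$
*Then $\nu_m$ satisfies the inequality in (1).*

**Proof.** Let $g=f-v$ be the least squares residual under $\mu$. Then $\mu g=0$ and $\mu(g^2)=R:=R_\mu(f)$. Put $b_s=\mathbb E(\nu_sf-\mu f)^2=\mathbb E(\nu_sg)^2$. Since $V$ contains the constants,
$$\mathbb E\,R_{\nu_s}(f)\le\mathbb E\big[\nu_s(g^2)-(\nu_sg)^2\big]=R-b_s .$$
Martingale increments are orthogonal, so $b_{s-1}\le b_s+(R-b_s)/(s-d)^2$. Starting from $b_n=0$, we get
$$R-b_m\ \ge\ R\prod_{r=m-d+1}^{n-d}\Big(1-\frac1{r^2}\Big)=R\,\frac{(m-d)(n-d+1)}{(m-d+1)(n-d)} .$$
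This rearranges to (1). ∎

### 3.1 Removing one node

**Lemma 2.** *Let $w$ be a probability vector whose support $S$ has size $s>d$. There is a random probability vector $w'$, supported on a proper subset of $S$, that agrees with $w$ on $V$ and satisfies*
$$\mathbb E[w']=w,\qquad \mathbb E(w'f-wf)^2\le\frac{R_w(f)}{(s-d)^2}\quad\text{for every }f.$$

**Proof.** Let $u=(\sqrt{w_i})_{i\in S}$, a unit vector, and define
$$L=\Big\{z\in\mathbb R^S:\ \sum_iz_iu_iv(i)=0\ \text{ for all }v\in V\Big\}.$$
Then $r:=\dim L\ge s-d$. Also $L\perp u$, because $V$ contains the constants. Let $B$ be the set of $z\in L$ such that $z\ge-u$, with equality in at least one coordinate. It is the relative boundary of a bounded polytope, so it is nonempty and compact.

We claim that some distribution on $B$ satisfies
$$\mathbb E[z]=0,\qquad \mathbb E[zz^\top]\preceq I_L/r^2.\tag{3}$$
Given the claim, set $w_i'=w_i+u_iz_i$. This vector is nonnegative, loses a node, agrees with $w$ on $V$, and has mean $w$. For every $v\in V$,
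$$w'f-wf=\sum_iz_iu_i\,(f-v)(i),$$
so (3) gives the variance bound.

Suppose the claim is false. Then the compact convex hull of $\{(z,zz^\top):z\in B\}$ is disjoint from the closed convex set $\{(0,C):C\preceq I_L/r^2\}$. Strict separation gives $c\in L$, a symmetric operator $A$ on $L$, and a number $t$ such that
$$z^\top Az+2c^\top z>t>\operatorname{tr}(AC)\qquad\text{for all }z\in B,\ C\preceq I_L/r^2 .$$
The second inequality forces $A\succeq0$ and $t>\operatorname{tr}(A)/r^2$. Adding a small multiple of $I_L$ to $A$ preserves both inequalities, so assume $A\succ0$.

The ellipsoid $\{z\in L:z^\top Az+2c^\top z\le t\}$ contains $0$ and misses $B$. By convexity, all its points satisfy $z\ge-u$. Its center is $a=-A^{-1}c$, and it can be written as
$$(z-a)^\top A(z-a)\le t',\qquad t'=t+a^\top Aa .$$
Extend $A^{-1}$ by zero on $L^\perp$. Minimizing $z_i$ over the ellipsoid shows that
$$\sqrt{t'(A^{-1})_{ii}}\le u_i+a_i\qquad\text{for all }i\in S.$$
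Square these inequalities, sum them, and use $a\perp u$:
$$(t+a^\top Aa)\operatorname{tr}(A^{-1})\le1+\|a\|^2 .$$
Since $\lambda_{\min}(A)\operatorname{tr}(A^{-1})\ge1$, we have $a^\top Aa\,\operatorname{tr}(A^{-1})\ge\|a\|^2$. Hence $t\le1/\operatorname{tr}(A^{-1})$. By Cauchy–Schwarz this is at most $\operatorname{tr}(A)/r^2$, a contradiction. ∎

### 3.2 Matching upper and lower bounds

**Theorem 3.** *For every $\mu$ and $V$ there are moment-matched rules $\nu_d,\dots,\nu_{n-1}$ with nested supports, such that $\nu_m$ has at most $m$ nodes and satisfies (1).*

Because the supports are nested, the budget need not be known in advance. Labels can be bought in one random order that meets the bound for every $m$.

To state the converse, allow an algorithm that knows $\mu$ and $V$ to read at most $m$ values of $f$, adaptively and at random, and then return any number. Say that it has *factor $\rho$* if its mean squared error for $\mu f$ is at most $\rho R_\mu(f)$ for every $f$.

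**Theorem 4.** *Let $d\le m<n$.*

*(a) For every $\gamma\in(0,1)$ there are $\mu$ and $V$ on which every algorithm has factor at least*
$$(1-\gamma)\,\frac{n-m}{(m-d+1)(n-d)} .$$

*(b) For uniform $\mu$ and every $V$, every algorithm has factor at least $\frac{n-m}{m(n-d)}$.*

Part (a) shows that (1) is the exact minimax bound. Part (b) shows that on a uniform pool, our factor is within $m/(m-d+1)$ of the best possible for the given controls.

The upper bound also holds for infinite populations.

**Corollary 5.** *Let $\mu$ be a Borel probability measure on a Polish space. Let $V$ be spanned by $d$ square-integrable Borel functions, one of which is the constant $1$. For every $m\ge d$ there is a random probability measure $\nu$ with at most $m$ atoms that is unbiased, is almost surely exact on $V$, and satisfies*
$$\mathbb E(\nu f-\mu f)^2\le\frac{R_\mu(f)}{m-d+1}\qquad\text{for all }f\in L^2(\mu).$$

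For example, let a reproducing kernel Hilbert space $H$ embed compactly in $L^2(\mu)$, with kernel eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Take $d=\lceil m/2\rceil$, and let $V$ be spanned by $1$ and the first $d-1$ eigenfunctions. Then
$$\mathbb E(\nu f-\mu f)^2\le\frac2m\min\Big\{\sigma_{\lceil m/2\rceil}\|f\|_H^2,\ \operatorname{Var}_\mu(f)\Big\}.$$
For Sobolev smoothness $\alpha$ on the $D$-dimensional cube, the root mean squared error is $O(m^{-\alpha/D-1/2})$. This is the optimal randomized rate [2]; for general spectra and signed weights, see [15]. If $f\notin H$, the variance is still at most twice that of plain Monte Carlo.

**Proof of Theorem 3.** If $\nu_s$ has fewer than $s$ nodes, put $\nu_{s-1}=\nu_s$. Otherwise draw $\nu_{s-1}$ from Lemma 2 with $w=\nu_s$. The distribution in (3) may be taken finitely supported, so this defines a finite Markov chain. It satisfies the hypotheses of Lemma 1 for every $f$. ∎

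**Proof of Theorem 4.** Fix an algorithm with factor $\rho<\infty$ and a basis $v_1,\dots,v_d$ of $V$. Draw
$$f=\zeta+\tau\sum_{b=1}^d\chi_bv_b,$$
where the $n$ values of $\zeta$ and the $\chi_b$ are independent standard Gaussians. Note that $R_\mu(f)=R_\mu(\zeta)$.

Condition on the algorithm's random seed and on the answers it receives. These determine the queried set $S$, so the posterior of $f$ is the usual Gaussian conditional law given its values on $S$. The posterior variance of $\mu f$ is
$$\min_{\operatorname{supp}a\subseteq S}\ \|a-\mu\|^2+\tau^2\sum_b(av_b-\mu v_b)^2 .$$
Its expectation is at most the mean squared error of the algorithm, which is at most $\rho\,\mathbb ER_\mu(\zeta)$. Thus for every $\tau$, some $m$-sparse vector $a$ makes the displayed objective at most $\rho\,\mathbb ER_\mu(\zeta)$. A limit point as $\tau\to\infty$ is an $m$-sparse vector $a$ that agrees with $\mu$ on $V$ and satisfies
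$$\|a-\mu\|^2\le\rho\,\mathbb ER_\mu(\zeta).\tag{4}$$

For (b), we have $\mathbb ER_\mu(\zeta)=(n-d)/n$. Since $\sum_ia_i=1$,
$$\|a-\mu\|^2=\|a\|^2-\frac1n\ge\frac1m-\frac1n .$$
Substituting in (4) gives the claim.

For (a), the case $d=1$ follows from (b). For $d>1$, let $V$ consist of the functions that are constant on the last $h=n-d+1$ points. Spread mass $1-\gamma$ evenly on those points and mass $\gamma$ evenly on the first $d-1$. Then $\mathbb ER_\mu(\zeta)=(1-\gamma)(h-1)/h$.

Exactness forces $a_i=\mu_i>0$ for $i<d$. At most $m-d+1$ further nodes carry the remaining mass, so
$$\|a-\mu\|^2\ge(1-\gamma)^2\Big(\frac1{m-d+1}-\frac1h\Big).$$
Again (4) gives the claim. ∎

**Proof of Corollary 5.** Choose a countable set $\mathcal D$ of bounded continuous functions that is dense in $L^2(\mu)$. For $f\in\mathcal D$, let $v_f\in V$ attain $R_\mu(f)$. By the strong law of large numbers, there are empirical measures $\mu_t$ converging weakly to $\mu$ such that $\mu_t((f-v_f)^2)\to R_\mu(f)$ for all $f\in\mathcal D$.

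Let $\nu^{(t)}$ be the rule of Theorem 3 for $\mu_t$, or $\mu_t$ itself if it has at most $m$ atoms. The proof of that theorem uses only $\dim V\le d$, so restricting $V$ to the sample causes no difficulty.

The means $\mathbb E\nu^{(t)}=\mu_t$ are tight. By Markov's inequality and Prokhorov's theorem, a subsequence of $\nu^{(t)}$ converges in law to a random probability measure $\nu$. Having at most $m$ atoms is a weakly closed condition, so $\nu$ has this property. Passing to the limit gives $\mathbb E\nu=\mu$, and gives the variance bound on $\mathcal D$.

Jensen's inequality yields $\mathbb E(\nu f)^2\le\mu(f^2)$, so the bound extends to $L^2(\mu)$ by continuity. Applying it to the functions spanning $V$ gives exactness. ∎

## 4 Learning from few weighted labels

We return to a finite pool. If the labeled nodes are used to fit a model, the rule must integrate many losses at once. The next theorem covers this and every other convex measure of error. Its proof is in Section 4.1.

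**Theorem 6.** *For every $\mu$ and $V$, every integer $k\ge1$ and every $\delta\in(0,1]$, there is a moment-matched rule with at most*
$$(1+\delta)k+8000\,(d+1)/\delta^2$$
*nodes that satisfies (2) for every convex $\Phi:\mathbb R^n\to\mathbb R$.*

For a budget $m$ with $d/m\to0$, we can take $\delta=(d/m)^{1/3}$ and $k=(1-O(\delta))m$. The comparison sample then has asymptotically the full size $m$, and the proportion of noise vanishes.

The signed term cannot simply be deleted. If $\mu$ has full support and $\Phi(x)=-\min_ix_i$, then $\Phi$ is zero on every nonnegative vector with fewer than $n$ nodes. Its expectation under a Poisson sample is negative.

For a class $\mathcal G$ of functions, write
$$\operatorname{Rad}_k(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1k\sum_{j=1}^k\epsilon_jg(X_j)\Big| .$$

**Corollary 7.** *The rule of Theorem 6 has the following properties.*

*(a) For every $f$, every $g=f-v$ with $v\in V$, and every $t>0$, with probability at least $1-2e^{-t}$,*
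$$|\nu f-\mu f|\le\sqrt{\frac{2(1+4\delta)\,\mu(g^2)\,t}{k}}+\frac{2\|g\|_\infty t}{3k}.$$

*(b) For every class $\mathcal F$ and every choice of $v_f\in V$ for which $\mathcal G=\{f-v_f:f\in\mathcal F\}$ is bounded,*
$$\mathbb E\sup_{f\in\mathcal F}|\nu f-\mu f|\le7\operatorname{Rad}_k(\mathcal G).$$

**Proof.** Exactness gives $\nu f-\mu f=\nu g-\mu g$.

For (a), apply (2) to $\Phi(x)=\exp(\lambda(xg-\mu g))$. The right side is the moment generating function of a centered compound Poisson variable. Its variance is $(1+4\delta)\mu(g^2)/k$, and its jumps have size at most $2\|g\|_\infty/k$. The Bennett–Bernstein calculation [6, Chapter 2] gives the claim.

For (b), take $\Phi(x)=\sup_g|xg-\mu g|$ and treat the two sums in (2) separately. By Jensen's inequality, subtracting an independent copy of the first sum in place of its mean can only increase the expected supremum. The resulting difference is a signed sum of $\mathrm{Poisson}(2k)$ terms.

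Splitting into blocks shows that a signed sum of $\ell$ terms, divided by $k$, has expected supremum at most $\lceil\ell/k\rceil\operatorname{Rad}_k(\mathcal G)$. The first sum therefore contributes at most $3\operatorname{Rad}_k(\mathcal G)$, and the second at most $2(1+\delta)\operatorname{Rad}_k(\mathcal G)$. ∎

In particular, if $\mathcal F$ is a class of losses, minimizing the $\nu$-weighted loss has expected excess risk at most $14\operatorname{Rad}_k(\mathcal G)$ on the pool. The functions $v_f$ appear only in the analysis, so they may depend on all the unseen labels.

### 4.1 Proof of Theorem 6

We split $\mu$ into many light particles and repeatedly halve their number. The analysis attaches an independent random multiplier of mean one to each particle. In every round, the randomness of the halving is paid for by making these multipliers less variable.

Write $X\le_{\rm cx}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all convex $\varphi$. For vectors with independent coordinates, it suffices to check this one coordinate at a time.

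The first lemma is a form of the sub-isotropic covariance lemma of [3, 4]. We include a proof.

**Lemma 8.** *Let $c\ge1$ and $\theta>0$. Suppose $L\subseteq\mathbb R^T$ has codimension at most $c$, and $|T|\ge c(1+1/\theta)$. Then some $\Sigma\succeq0$ with trace one and range in $L$ satisfies $\Sigma\preceq(1+\theta)\operatorname{diag}\Sigma$.*

**Proof.** Suppose not. Apply the minimax theorem to $\operatorname{tr}\big(M((1+\theta)\operatorname{diag}\Sigma-\Sigma)\big)$, where $M$ and $\Sigma$ are positive semidefinite with trace one and $\Sigma$ has range in $L$. This gives $M\succeq0$ with
$$z^\top Mz>(1+\theta)\,z^\top(\operatorname{diag}M)\,z\qquad\text{for all unit }z\in L.$$
After adding a small multiple of the identity to $M$, we may assume that $D=\operatorname{diag}M$ is invertible. The matrix $D^{-1/2}MD^{-1/2}\succeq0$ has trace $|T|$ and at least $|T|-c$ eigenvalues above $1+\theta$. Thus $(|T|-c)(1+\theta)<|T|$, contrary to the hypothesis. ∎

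Next we define the multipliers. Fix parameters
$$0<\eta\le\tfrac13,\qquad \tfrac\delta2\le\kappa\le\delta,\qquad 0<p\le\tfrac1{2(1+\delta)}.$$
Let $\xi$ be uniform on $[-2,2]$. For $y\in[0,2]$, define
$$Y(y)=\begin{cases}1&\text{with probability }py,\\ \xi&\text{with probability }q(y)=\kappa p\,y^{1-\eta},\\ 0&\text{otherwise.}\end{cases}$$
The first two probabilities sum to at most $2p(1+\delta)\le1$. The multiplier is $Z(p,\kappa)=Y(1)/p$. It has mean one, and its law does not depend on $\eta$. This law is well defined whenever $p(1+\kappa)\le1$.

The next lemma shows that the concavity of $q$ compensates for the correlations caused by the linear constraints.

**Lemma 9.** *Let $\Psi:\mathbb R^s\to\mathbb R$ be convex and $C^2$. Put*
$$U(y)=\mathbb E\,\Psi\big(Y_1(y_1),\dots,Y_s(y_s)\big),$$
*with independent coordinates, and let $\theta=\eta\delta^2/600$. Let $T=\{l:0<y_l<2\}$, and let $\nabla_T^2U$ be the Hessian in these coordinates. Then*
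$$0\preceq\Sigma\preceq(1+\theta)\operatorname{diag}\Sigma\quad\Longrightarrow\quad\operatorname{tr}\big(\Sigma\,\nabla_T^2U(y)\big)\le0 .$$

**Proof.** For a $C^2$ function $\varphi$ of one variable, integration by parts gives
$$\varphi(1)-\varphi(0)=\mathbb E\big[4\cdot\mathbf 1_{(0,1)}(\xi)\,\varphi'(\xi)\big],$$
$$\mathbb E\varphi(\xi)-\varphi(0)=\mathbb E\big[\operatorname{sgn}(\xi)(2-|\xi|)\,\varphi'(\xi)\big]=\tfrac12\,\mathbb E\big[(2-|\xi|)^2\varphi''(\xi)\big].\tag{5}$$
The formulas involving only $\varphi'$ require only $\varphi\in C^1$. For $0<y<2$, define
$$h(x)=4p\,\mathbf 1_{(0,1)}(x)+q'(y)\operatorname{sgn}(x)(2-|x|).$$
Let $G=h(\xi)/q(y)$ when $Y(y)$ takes its second branch, and let $G=0$ otherwise. The identities above imply
$$\frac{d}{dy}\,\mathbb E\varphi(Y(y))=\mathbb E\big[G\,\varphi'(Y(y))\big].\tag{6}$$

For $l,l'\in T$, put
$$M_{ll'}=\mathbb E\big[G_lG_{l'}\,\partial_l\partial_{l'}\Psi(Y)\big].$$
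Convexity of $\Psi$ gives $M\succeq0$. Applying (6) in two different coordinates shows that $\partial_l\partial_{l'}U=M_{ll'}$ for $l\ne l'$.

For a diagonal entry, let $\varphi$ be the convex function obtained by averaging $\Psi$ over all coordinates except $l$. Put $\beta=\mathbb E\varphi(\xi)-\varphi(0)\ge0$. With $q$ and its derivatives evaluated at $y_l$,
$$\partial_l^2U=q''\beta=-\frac{\eta}{1-\eta}\,\frac{(q')^2}{q}\,\beta .$$
We also have $q'\ge\frac23\,2^{-1/3}\kappa p\ge\delta p/4$. Since $2-|x|\ge1$ on $(0,1)$, it follows that
$$|h(x)|\le(4p+q')(2-|x|)\le\frac{17q'}{\delta}(2-|x|).$$
By (5),
$$M_{ll}=\frac{\mathbb E[h(\xi)^2\varphi''(\xi)]}{q}\le\frac{578}{\delta^2}\,\frac{(q')^2}{q}\,\beta .$$
Therefore $\partial_l^2U\le-\theta M_{ll}$, and so $\nabla_T^2U\preceq M-(1+\theta)\operatorname{diag}M$. Finally,
$$\operatorname{tr}(\Sigma\nabla_T^2U)\le\operatorname{tr}\Big(M\big(\Sigma-(1+\theta)\operatorname{diag}\Sigma\big)\Big)\le0.\qquad∎$$

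**The rule.** Choose $J\ge2$ with $2^J\ge n$. The rounds are numbered $j=J,\dots,1$. Their parameters are
$$p_j=\frac{2^{-j}}{1+\delta},\qquad\eta_j=\frac13\Big(\frac23\Big)^{j-1},\qquad\theta_j=\frac{\eta_j\delta^2}{600},$$
$$\kappa_J=\delta,\qquad\kappa_{j-1}=2^{-\eta_j}\kappa_j ,$$
and we also put $p_0=1/(1+\delta)$. Since $\sum_j\eta_j\le1$, every $\kappa_j$ lies in $[\delta/2,\delta]$.

Split the mass $\mu_i$ equally among $\lceil k\mu_i/p_J\rceil$ particles located at $i$. Denote the location of particle $l$ by $i_l$ and its weight by $w_l$. Initially $w_l\le p_J/k$, and the number of particles is $s_J\le(1+\delta)2^Jk+n$.

Round $j$ starts with $y=\mathbf 1$. While the set $T=\{l:0<y_l<2\}$ has size at least $(d+1)(1+1/\theta_j)$, do the following.

1. Obtain $\Sigma$ from Lemma 8, with $\theta=\theta_j$, for the subspace
$$\Big\{z\in\mathbb R^T:\ \sum_lz_l=0,\quad\sum_lz_lw_lv(i_l)=0\ \text{ for all }v\in V\Big\}.$$
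2. Move $y_T$ by Brownian motion with covariance $\Sigma$ until one of its coordinates reaches $0$ or $2$.

Each phase ends almost surely because $\Sigma\ne0$, and it shrinks $T$. At the end of the round, replace $w_l$ by $w_ly_l$ and discard the particles of weight zero. After round $1$, return $\nu=\sum_lw_le_{i_l}$.

The weights are nonnegative bounded martingales, and every move preserves the integrals of $V$. Thus $\nu$ is moment-matched.

**The number of nodes.** Suppose round $j$ starts with $s_j$ particles. Since $\sum_ly_l=s_j$ throughout the round, at most $s_j/2$ coordinates end at $2$. Adding those that remain in $T$,
$$s_{j-1}\le\frac{s_j}2+\frac{1803\,(d+1)}{\delta^2}\Big(\frac32\Big)^{j-1}.$$
Unrolling this recursion and using $\sum_{j\ge1}(3/4)^{j-1}=4$ gives
$$s_0\le(1+\delta)k+1+\frac{7212\,(d+1)}{\delta^2},$$
which is within the stated bound.

**The effect of one round.** Define
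$$F_j(w)=\mathbb E\,\Phi\Big(\sum_lw_lZ_le_{i_l}\Big),$$
where the $Z_l$ are independent copies of $Z(p_j,\kappa_j)$. Assume for now that $\Phi$ is $C^2$.

Condition on the weights $w$ at the start of round $j$. Apply Lemma 9, with the parameters of that round, to
$$\Psi(x)=\Phi\Big(p_j^{-1}\sum_lw_lx_le_{i_l}\Big).$$
Then $U(\mathbf 1)=F_j(w)$. The function $U$ is a polynomial in the $y_l$ and the $q(y_l)$. It is therefore continuous on $[0,2]^{s_j}$ and smooth in the moving coordinates. By Itô's formula and Lemma 9, $U(y)$ is a bounded local supermartingale during each phase. Hence the final vector $y$ satisfies
$$\mathbb E\,U(y)\le F_j(w).\tag{7}$$

For a fixed number $y\in[0,2]$, let $I\sim\mathrm{Bernoulli}(y/2)$ be independent of $Y(2)$. Then
$$\tfrac y2\,Y(2)\ \le_{\rm cx}\ I\,Y(2)\ \le_{\rm cx}\ Y(y).$$
The first comparison is Jensen's inequality. In the second, both variables take the branch $1$ with probability $py$. Their probabilities for the centered branch $\xi$ satisfy $\kappa py2^{-\eta}\le\kappa py^{1-\eta}$.

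Now $Y(2)/(2p_j)$ has the law of $Z(p_{j-1},\kappa_{j-1})$. Applying the comparison in each coordinate gives $F_{j-1}((w_ly_l)_l)\le U(y)$. Together with (7), this shows that the expected value of $F$ does not increase from one round to the next. One more use of Jensen's inequality, after the last round, yields
$$\mathbb E\,\Phi(\nu)\le F_J(w^{\rm initial}).\tag{8}$$
All random vectors in (8) are bounded. By mollification, (8) therefore holds for every convex $\Phi$.

**Comparison with a Poisson sample.** Consider an initial particle, and put $\pi=kw_l\le p_J\le1/4$. Its contribution satisfies $kw_lZ_l=(\pi/p_J)\,Y(1)$. Replacing the factor $\pi/p_J$ by an independent Bernoulli variable with that mean gives $kw_lZ_l\le_{\rm cx}Y'$. Here $Y'$ equals $1$ with probability $\pi$, equals $\xi$ with probability $\delta\pi$, and is zero otherwise.

The variable $\xi$ is dominated in convex order by a variable taking the values $-2,0,2$ with probabilities $\frac14,\frac12,\frac14$. Make this replacement, and then add centered noise on the branch $Y'=1$ as well. We obtain
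$$Y'\le_{\rm cx}I+2\epsilon I',$$
where $I\sim\mathrm{Bernoulli}(\pi)$, $I'\sim\mathrm{Bernoulli}\big(\frac{\delta\pi}{2(1-\pi)}\big)$ and the sign $\epsilon$ are independent.

A Bernoulli variable is dominated by every nonnegative integer variable with the same mean. Hence $I\le_{\rm cx}\mathrm{Poisson}(\pi)$.

Let $W$ be a sum of $\mathrm{Poisson}(\delta\pi)$ independent signs. It is symmetric and integer valued, and
$$\mathbb E|W|\ge\delta\pi e^{-\delta\pi}\ge\tfrac23\delta\pi\ge\mathbb EI' .$$
If $\varphi$ is convex with $\varphi(0)=0$, its even part $\bar\varphi$ satisfies $\bar\varphi(x)\ge|x|\,\bar\varphi(1)\ge0$ at every integer $x$. It follows that $\epsilon I'\le_{\rm cx}W$.

Apply these comparisons independently to all initial particles. Their weights add up to $\mu$, so the Poisson variables superpose into the two samples in (2). Combining this with (8) proves Theorem 6. ∎

## 5 Algorithm for the minimax rule

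Lemma 2 was proved by separation, but its distribution can be found by a small semidefinite program. In the notation of that lemma, the variables are numbers $p_i\ge0$ and vectors $x_i\in L$, for $i\in S$. Let $X$ be the matrix with columns $x_i$. The constraints are
$$\sum_ip_i=1,\qquad\sum_ix_i=0,\qquad x_i\ge-p_iu,\qquad(x_i)_i=-p_iu_i,$$
$$\begin{pmatrix}(s-d)^{-2}I&X\\X^\top&\operatorname{diag}(p)\end{pmatrix}\succeq0.\tag{9}$$

> **Reverse sampling with nonnegative weights**
>
> **Input:** $\mu$, a basis of $V$, and a budget $m\ge d$.
>
> Set $w\leftarrow\mu$. While $w$ has $s>m$ nodes:
>
> 1. Form $u$ and $L$, and find a solution of (9).
> 2. Draw $i$ with probability $p_i$.
> 3. For each $j\in S$, set $w_j\leftarrow w_j+u_j(x_i)_j/p_i$.
>
> **Return** $w$.

**Theorem 10.** *Every program encountered is feasible. Given exact feasible solutions, the algorithm returns a moment-matched rule satisfying (1). It solves at most $n-m$ programs, each with $O(n^2)$ variables, $O(n^2)$ linear constraints, and one matrix inequality of order at most $2n$.*

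**Proof.** Take a distribution satisfying (3). Assign each outcome $z$ to the first index $i$ with $z_i=-u_i$. Let $p_i$ be the probability of this event, and let $x_i$ be the expectation of $z$ times its indicator. The linear constraints in (9) hold. By Jensen's inequality,
$$\sum_{i:\,p_i>0}\frac{x_ix_i^\top}{p_i}\preceq\mathbb E[zz^\top]\preceq(s-d)^{-2}I .$$
This is the Schur complement form of the matrix inequality, so the program is feasible.

Conversely, in any solution of (9), $p_i=0$ forces $x_i=0$. Choosing $z=x_i/p_i$ with probability $p_i$ gives a centered distribution on $B$ with second moment at most $(s-d)^{-2}I$. The update therefore deletes node $i$ and has all the properties in Lemma 2. Lemma 1 gives (1). ∎

## 6 Conclusions

We found the minimax error for estimating a mean from $m$ labels and $d$ control variates. It is attained by a rule that is linear, unbiased, nonnegative and chosen before any label is seen. We also showed that exact moment matching is compatible with a convex comparison to independent sampling, which yields tail bounds and uniform bounds for the residual class.

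The two guarantees are proved for different rules, and it is open whether one rule achieves both. We also do not know whether $O(k+d)$ nodes suffice for convex domination by exactly $k$ independent draws, with no signed term. On the computational side, we have not analyzed finite-precision solutions of (9) or a discretization of the Brownian construction, and Corollary 5 is an existence statement. A closed form for the step in Lemma 2 would make the minimax rule much cheaper to sample.
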